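# The Price of Exact Degrees in Search Engine Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for measuring a search engine from outside rely on document degrees, which the public interface does not supply. We determine how many ordinary queries it can take to replace an exact degree oracle in a property test of constant cost.

Consider a pool of $N$ queries, each returning at most $k=O(1)$ results. Suppose a property is testable at distance $\varepsilon/2$ by $q=O(1)$ calls, each of which samples a query, or asks for the exact degree or a random incident query of a document already seen. We show that the property is then testable at distance $\varepsilon$ with $N/\log^{(O(q))}N$ non-adaptive ordinary queries and unrestricted running time. Here $\log^{(r)}$ is the $r$-fold logarithm. The number of logarithms is optimal up to a constant factor when $k$ may be of order $q$.

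For link graphs, where results have outgoing links of their own, a sublinear replacement need not exist. We construct a property of $n$-vertex digraphs, with out-degree at most 6 and unbounded in-degree, that is testable with $O(1/\varepsilon)$ neighbor and degree queries but requires $\Omega(n)$ queries to outgoing edges at a constant distance. Thus the theorem of Czumaj, Peng and Sohler, which removes incoming-edge queries from testers of bounded-degree digraphs, does not extend to this model.

## 1 Introduction

**Background.** A search engine and a query pool define a bipartite graph, in which each query is joined to the documents it returns. The neighbors of a query are easy to obtain. The neighbors of a document, and even their number, are not. This number, the *degree*, determines the weights in the estimators of Broder *et al.* [5] and of Bar-Yossef and Gurevich [1].

Bar-Yossef and Gurevich show that inaccurate degrees cause serious bias. They know no way to compute a true degree short of submitting the whole pool [1, Section 5.1]. They therefore pass to a subgraph whose edges can be predicted from document content, and repair the weights there. This handles sums and averages over the documents that the subgraph covers. It leaves a more basic question. How much can an observer with exact degrees learn that an observer with only the public interface cannot?

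**Problem statement.** We study this question for property tests. A test must accept an engine that has a given property and reject an engine that is far from having it. We are given a test of constant cost that uses exact degrees, and possibly also retrieves queries incident to a document. We want a test for the same property that only submits queries. No predictor of degrees is assumed.

The same question arises for link graphs such as the web, where a page displays its outgoing links but not its incoming ones. Bender and Ron [2] introduced the corresponding *bidirectional* and *unidirectional* testing models.

**State of the art.** When both in-degrees and out-degrees are bounded, Czumaj, Peng and Sohler [6] proved that a constant-query bidirectional tester can always be replaced by a unidirectional tester with $n^{1-\Omega(1)}$ queries. Peng and Wang [17] showed that the exponent can be arbitrarily close to 1.

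Neither search engines nor the web have bounded in-degree. Without that bound, lower bounds for counting distinct elements [20, 21] rule out a polynomial saving. Distinct elements can nevertheless be counted from $O(n/\log n)$ samples, up to additive error $\varepsilon n$ [21]. To our knowledge, neither a general sublinear simulation nor a constant-versus-linear separation was known for unbounded in-degree.

**The hidden information problem.** A random sample of queries reveals the approximate value of a large degree, but almost nothing about its parity. The low-order digits of degrees can therefore store information that helps a tester and is invisible from outside. Such information can be stored at many scales of degree at once.

**Our contributions.** Definitions appear in Section 3. Our first result is that, for search engines, a vanishing fraction of the pool always suffices.

**Theorem 1.1.** *Fix $k,q$ and $\varepsilon>0$. If a property of search engines with result limit $k$ has a local $\varepsilon/2$-tester making $q$ calls, then for large $N$ it has a non-adaptive external $\varepsilon$-tester making at most $N/\log^{(58q)}N$ queries.*

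The saving is very small, and the second result shows that it has to be.

**Theorem 1.2.** *For every fixed $r\ge2$ there is a property of search engines with result limit $2r+2$, invariant under renaming queries and documents, such that:*

1. *for every $\varepsilon$ it has a local $\varepsilon$-tester with one-sided error and $O(r/\varepsilon)$ calls, which only samples queries and asks for degrees;*
2. *every external $1/6$-tester, even an adaptive one, makes $\Omega\big(N/(\log^{(r)}N)^3\big)$ queries.*

Taking $\varepsilon=1/12$ in the first part gives $q=O(r)$. The worst-case cost of replacing $q$ calls is therefore $N/\log^{(\Theta(q))}N$, provided the result limit may be of order $q$.

The third result is that the general simulation fails for link graphs.

**Theorem 1.3.** *There is an isomorphism-invariant property of $n$-vertex digraphs of out-degree at most 6 such that:*

1. *for every $\varepsilon$ it has a bidirectional $\varepsilon$-tester with one-sided error and $O(1/\varepsilon)$ neighbor and in-degree queries;*
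2. *for large $n$, every unidirectional $1/2000$-tester makes more than $10^{-5}n$ queries.*

These are asymptotic results about query cost. The algorithm of Theorem 1.1 uses exhaustive search, and the properties in the lower bounds are built for the purpose.

## 2 Related work

Hellweg and Sohler [13] gave sublinear unidirectional testers for specific properties. Peng and Wu [18] proved a quantum version of the transformation of [6]. Both works bound the in-degree. Orenstein and Ron [16] studied testing of digraphs with unbounded degrees.

Our upper bound extrapolates in the sampling rate. Such extrapolation is standard in unseen-species problems; see Eriksson [9] for set-valued observations. The complex-analytic approach follows Polyanskiy, Suresh and Wu [19] and Jana, Polyanskiy and Wu [14]. Extrapolation alone cannot recover large degrees exactly, so we also enumerate their possible values. Enumeration of a small unseen part of the input is used for sample-based testing in [7, 11].

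Our lower bounds treat degrees as a proof of proximity, in the sense of Gur and Rothblum [12]. Placing a proof inside the tested object goes back to Fischer and Fortnow [10]. Ben-Eliezer, Fischer, Levi and Rothblum [3] combined this idea with secret sharing and obtained iterated-logarithm separations between tolerant and ordinary testing. Random linear equations as hard instances appear in Bogdanov, Obata and Trevisan [4].

## 3 Framework for search engine tests

| Notation | Meaning |
|---|---|
| $\mathcal P$, $N$ | The query pool and its size. |
| $k$ | The result limit. |
| $\deg_G(x)$ | The number of queries that return $x$ in $G$. |
| $\operatorname{dist}(G,G')$ | The number of queries whose result lists differ. |
| $a(G)$ | The acceptance probability of a local algorithm on $G$. |
| $\log^{(r)}$ | The base-2 logarithm, applied $r$ times. |

Table 1: Notation used in Sections 3–5.

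### 3.1 Search engines

A *search engine* $G$ assigns to each query in $\mathcal P$ an ordered list of at most $k$ distinct documents from an infinite universe. It is *$\varepsilon$-far* from a property if its distance from every engine with the property exceeds $\varepsilon N$.

An *$\varepsilon$-tester* accepts engines with the property and rejects $\varepsilon$-far engines, each with probability at least $2/3$. It has *one-sided error* if it always accepts engines with the property.

**Definition 3.1 (Local algorithm).** A *local algorithm* is a randomized algorithm with access to three procedures:

1. `sampleQuery()` returns a uniformly random query and its result list.
2. `getDegree(x)` returns $\deg_G(x)$.
3. `getQuery(x)` returns the next query, in a uniformly random order of the queries that return $x$, together with its result list. It returns $\bot$ if none remains.

The last two procedures apply only to documents already *seen* in a result list. The algorithm may inspect names and contents freely. We assume that it respects its budget of calls whatever answers it receives.

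An *external algorithm* can only submit queries of its choice and read their result lists.

### 3.2 Link graphs

A *link graph* is a digraph on $n$ vertices with no loops or parallel edges and with out-degree at most $d$. In-degrees are unrestricted. It is $\varepsilon$-far from a property if more than $\varepsilon dn$ edge insertions and deletions are needed to reach a link graph with the property.

A *unidirectional* tester may ask for the $i$-th out-neighbor of any vertex, receiving $\bot$ if there is none. A *bidirectional* tester may also ask for the $i$-th in-neighbor and for the in-degree.

## 4 Simulating exact degrees

We prove the following statement about arbitrary local algorithms.

**Theorem 4.1.** *Fix $k,q$ and $\alpha,\gamma\in(0,1)$, and let $J=\lceil4q/\alpha\rceil$. For large $N$ and every local algorithm $A$ with $q$ calls, there is a non-adaptive external algorithm with at most $N/\log^{(2J+2)}N$ queries whose output $Z$ satisfies*
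$$a(G)-\alpha\ \le\ Z\ \le\ \max_{\operatorname{dist}(G,G')\le\gamma N}a(G')+\alpha$$
*with probability $1-o(1)$, uniformly in $G$.*

*Proof of Theorem 1.1.* Take $\alpha=1/7$ and $\gamma=\varepsilon/2$, and accept if $Z\ge1/2$. If $G$ has the property, then with high probability $Z\ge2/3-1/7>1/2$. If $G$ is $\varepsilon$-far, every $G'$ in the maximum is $\varepsilon/2$-far, so $Z\le1/3+1/7<1/2$. Finally, $2J+2\le58q$. □

The plan is to extrapolate small degrees, to guess large ones, and to choose the scales so that intermediate degrees are rarely requested. In this section implicit constants may depend on $k,q,\alpha,\gamma$.

### 4.1 The surrogate algorithm

A *degree table* $H=(K,h)$ is a finite set $K$ of documents and a function $h:K\to\{0,\dots,N\}$ with $\sum_{x\in K}h(x)\le kN$. It is *true for $G$* if $h=\deg_G$ on $K$.

A *partial engine* is an engine in which some queries are marked missing and have no list. The other queries are *present*. We write $G|_S$ for the partial engine obtained by marking all queries outside $S$ as missing.

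Given a threshold $\Delta\ge1$ and a table $H$, the *surrogate* runs $A$ on a partial engine $R$. It gives each document an independent random order of the pool, and answers calls as follows.

- `sampleQuery()`: draw a uniform query. If it is missing, halt and reject. Otherwise return it.
- `getQuery(x)`: return the next present query that returns $x$, in the order belonging to $x$, or $\bot$.
- `getDegree(x)`: if $x\in K$, return $h(x)$. Otherwise return $\deg_R(x)$ if this is at most $\Delta$, and halt and reject if it is larger.

Let $\Phi_{\Delta,H}(R)$ be its acceptance probability. If $H$ is true for a full engine $G$, the surrogate on $G$ agrees with $A$ except for early rejections. Hence
$$H\text{ true for }G\quad\Longrightarrow\quad\Phi_{\Delta,H}(G)\le a(G).\tag{1}$$

### 4.2 Stability, extrapolation and repair

**Lemma 4.2 (Stability).** *If partial engines $R,R'$ differ at one query, then $|\Phi_{\Delta,H}(R)-\Phi_{\Delta,H}(R')|=O(\Delta/N)$, uniformly in $H$.*

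*Proof.* Consider the run on $R$. Let $\lambda_t/N$ be the maximum, over queries $u$, of the probability that $u$ is returned in the first $t$ calls. A document $x$ is seen in those calls with probability at most $\deg_R(x)\lambda_t/N$. This event is independent of the order belonging to $x$, since that order is not used before $x$ is seen.

A given present query that returns $x$ is among the first $q$ such queries with probability at most $q/\deg_R(x)$. Summing over its at most $k$ results and adding the calls to `sampleQuery` gives
$$\lambda_{t+1}\le q+kq\lambda_t .$$
Since $\lambda_0=0$, we obtain $\lambda_q\le(2kq)^q$.

By the triangle inequality it suffices to treat the case in which $R'$ is $R$ with one query $u$ marked missing. Use the same randomness in both runs. They agree unless the run on $R$ receives $u$, or asks for the degree of a result $x$ of $u$ with $\deg_R(x)\le\Delta+1$. This has probability at most $(1+k(\Delta+1))\lambda_q/N$. □

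Let $S_\theta$ contain each query independently with probability $\theta$.

**Lemma 4.3 (Extrapolation).** *Let $0<p\le1/2$, let $m\ge1$ be an integer, and put $T=q(\Delta+1)$ and $\theta_j=pm/(m+j)$ for $0\le j\le m$. There are real weights $c_j$, depending only on $p,m,T$, such that $\sum_j|c_j|\le44^m$ and, for all $G$ and $H$,*
$$\Big|\Phi_{\Delta,H}(G)-\sum_{j=0}^mc_j\,\mathbb E\,\Phi_{\Delta,H}(G|_{S_{\theta_j}})\Big|\le4^Te^{-pm/4}.$$

The proof is in Appendix A.

**Lemma 4.4 (Repair).** *For every engine $G$ and table $H$, there is an engine $G'$ for which $H$ is true and*
$$\operatorname{dist}(G,G')\le2\sum_{x\in K}|h(x)-\deg_G(x)|.$$

*Proof.* First delete surplus occurrences of documents in $K$. Each deletion changes one list.

Suppose some $x\in K$ now has degree below $h(x)$. Since $h(x)\le N$, some query $u$ does not return $x$. Call a query *open* if it returns fewer than $k$ members of $K$. An open query can accept a further member of $K$, if necessary by dropping a document outside $K$. Some query $u'$ is open, because the degrees on $K$ sum to less than $kN$.

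If $u$ is open, insert $x$ into its list. Otherwise $u$ returns a member of $K$ that $u'$ does not return. Move that document to $u'$ and put $x$ in its place. In either case the total deficit falls by one and at most two lists change. Repeat until no deficit remains. □

### 4.3 The estimator

Define
$$\Delta_0=\lfloor\log^{(2J+1)}N\rfloor,\qquad p=1/\Delta_0,\qquad\Delta_{i+1}=2^{\Delta_i^3}.$$
For large $N$ we have $\Delta_{i+1}\le2^{2^{\Delta_i}}$, and so $\Delta_J\le\log N$.

At scale $i\in\{0,\dots,J-1\}$, apply Lemma 4.3 with $\Delta=\Delta_i$ and with the least $m=m_i$ that makes the error at most $\alpha/4$. Then $m_i=O(\Delta_i/p)=O(\Delta_i^2)$. Write $\theta_{ij}$ and $c_{ij}$ for the rates and weights.

Given a sample $S$ of rate $p$, let $\widehat d(x)=\deg_{G|_S}(x)/p$. A table is *admissible at scale $i$* if all its documents occur in the sampled lists and
$$|K|\le\frac{kN}{\Delta_{i+1}},\qquad\sum_{x\in K}|h(x)-\widehat d(x)|\le\frac N{\Delta_{i+1}^{1/3}}.$$
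The empty table is always admissible.

**Function 1** `simulate(A)`

1. Give each query an independent uniform $\tau_u\in[0,1]$. Put $S_\theta=\{u:\tau_u\le\theta\}$ and $S=S_p$.
2. If $|S|>2pN$, return 0. Otherwise submit all queries in $S$.
3. For every scale $i$ and every table $H$ admissible at that scale, compute
$$Z_{i,H}=\sum_jc_{ij}\,\Phi_{\Delta_i,H}(G|_{S_{\theta_{ij}}}).$$
4. Return $Z=\max_{i,H}Z_{i,H}$.

All rates are at most $p$, so step 3 needs no further queries.

### 4.4 Analysis

*Proof of Theorem 4.1.* The query cost is at most $2pN\le N/\log^{(2J+2)}N$. The early return in step 2 has probability $o(1)$. We first establish two uniform estimates.

*All tables are evaluated accurately.* Fix a scale, and write $\Delta=\Delta_i$ and $\Delta'=\Delta_{i+1}$. McDiarmid's inequality [15] states that a function of $N$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/(Nc^2))$.

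For a fixed table, apply it to each $\Phi_{\Delta,H}(G|_{S_{\theta_{ij}}})$, with $\eta=\alpha44^{-m_i}/4$ and with $c=O(\Delta/N)$ from Lemma 4.2. Together with Lemma 4.3 this gives
$$|Z_{i,H}-\Phi_{\Delta_i,H}(G)|\le\alpha/2,\tag{2}$$
except with probability $\exp(-Ne^{-O(\Delta^2)})$.

At most $kN$ documents have positive degree in $G$. With $s=\lfloor kN/\Delta'\rfloor$, the number of tables on at most $s$ of these documents is at most
$$(ekN/s)^s\binom{kN+s}s=\exp\big(O(N\Delta^32^{-\Delta^3})\big).$$
Since $\Delta\to\infty$ and $\Delta'\le\log N$, a union bound shows that, with probability $1-o(1)$, (2) holds for all these tables at all scales. In particular, it holds for tables chosen after seeing the sample.

*Degrees are accurate in aggregate.* We have $\mathbb E\sum_x(\widehat d(x)-\deg_G(x))^2\le kN/p$. With probability at least $1-p$, the sum is at most $kN/p^2$. Cauchy–Schwarz then gives, for every scale and every $K$ with $|K|\le kN/\Delta_{i+1}$,
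$$\sum_{x\in K}|\widehat d(x)-\deg_G(x)|\le\frac{kN}{p\sqrt{\Delta_{i+1}}}\le\frac N{\Delta_{i+1}^{1/3}}.\tag{3}$$

*The upper bound on $Z$.* Let $H$ be admissible at scale $i$. By (3) and Lemma 4.4, it is true for an engine $G'$ at distance at most $4N\Delta_{i+1}^{-1/3}\le\gamma N$ from $G$. By (2), Lemma 4.2 and (1),
$$Z_{i,H}\le\Phi_{\Delta_i,H}(G')+\alpha/2+O\big(\Delta_i\Delta_{i+1}^{-1/3}\big)\le a(G')+\alpha .$$

*The lower bound on $Z$.* The $J$ intervals $(\Delta_i,\Delta_{i+1})$ are disjoint, and $A$ requests at most $q$ degrees. So there is a scale $i$, independent of the sample, at which $A$ on $G$ receives a degree in this interval with probability at most $q/J\le\alpha/4$.

Call a document *heavy* if its degree is at least $\Delta_{i+1}$. Let $H$ record the true degrees of the heavy documents that occur in the sample. There are at most $kN/\Delta_{i+1}$ of them, so $H$ is admissible by (3).

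A heavy document is missed by the sample with probability at most $e^{-p\Delta_{i+1}}=o(1)$. By Markov's inequality, with probability $1-o(1)$ over the sample, $A$ requests the degree of a missed heavy document with probability at most $\alpha/4$.

These are the only two causes of early rejection by the surrogate on $G$. Hence $\Phi_{\Delta_i,H}(G)\ge a(G)-\alpha/2$, and (2) gives $Z\ge a(G)-\alpha$. □

## 5 Lower bound for search engines

### 5.1 Reduction to random samples

Both lower bounds use the following observation. An instance is described by a set of *roles*, each with a list. In a link graph the roles are vertices and the lists are their out-neighbors.

**Lemma 5.1.** *Suppose that $n'$ hidden roles receive their names by a uniformly random permutation, that they never occur in any list, and that all other names and lists are fixed. Let a $p$-sample reveal each hidden role, with its list, independently with probability $p$. If $pn'\to\infty$, an adaptive algorithm reading at most $pn'/2$ lists can be simulated from a $p$-sample with error $o(1)$.*

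*Proof.* Each new hidden name read by the algorithm belongs to a uniformly random unread hidden role. Answer with successive members of the sample, taken in random order. The sample is large enough with probability $1-o(1)$. □

It therefore suffices to give a distribution YES on instances with the property, and a distribution NO on instances that are far with probability $1-o(1)$, whose $p$-samples have total variation distance $o(1)$.

### 5.2 The parity property

Let $k=2r+2$. A query with $2r+b$ results, where $b\in\{0,1\}$, is a *check* with *bit* $b$. It *passes* if the degrees of its first $2r$ results sum to $b$ modulo 2. The property is that every check passes.

*Proof of Theorem 1.2(1).* A failing check can be removed by extending its list to $2r+2$ results with new documents. This changes no existing degree. An $\varepsilon$-far engine therefore has more than $\varepsilon N$ failing checks. Sample $O(1/\varepsilon)$ queries and evaluate each check among them with $2r$ degree calls. □

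### 5.3 The hard instances

Put $M=\lfloor N/2\rfloor$ and $L_{r+1}=N$. For $t=r,\dots,1$, let
$$L_t=\lceil\log L_{t+1}\rceil,\qquad R_t=\lceil M/L_t^2\rceil,$$
and put $p=1/(2L_1^3)$. All $L_t$ tend to infinity, and $L_1=\log^{(r)}N+O(1)$.

Each level $t\in\{1,\dots,r\}$ has two sets of $R_t$ *key documents*. Each key of level $t$ has $L_t$ *pad queries* of its own. Independently, each pad returns its key with probability $1/2$ and returns nothing otherwise. The total number of keys and pads is $o(N)$.

There are $M$ checks. Each independently selects one uniform key from each of the $2r$ sets, and these are its first $2r$ results. If its bit is 1, it also returns a private document. The remaining queries return nothing. All $N$ query roles are hidden.

Under YES, the bits are chosen so that all checks pass. Under NO, they are uniform and independent of everything else.

**Lemma 5.2.** *A NO instance is $1/6$-far with probability $1-o(1)$.*

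*Proof.* There are $2^{o(N)}$ assignments of parities to the keys. By Hoeffding's inequality, each satisfies more than $0.6M$ checks with probability at most $e^{-M/50}$. So with probability $1-o(1)$ none does. In any engine with the property, the key parities satisfy every check whose list is unchanged. Thus at least $0.4M>N/6$ lists must change. □

### 5.4 Analysis

Call a key *revealed* if all its pads are sampled. A *dependency* is a set of sampled checks in which every unrevealed key occurs an even number of times.

**Lemma 5.3.** *With probability $1-o(1)$, there is no nonempty dependency.*

*Proof.* Let $X_0$ be the set of sampled checks. Given $X_{t-1}$, view each of its checks as an edge between its two keys of level $t$. Let $X_t$ consist of the edges whose component in this multigraph contains a revealed key.

Suppose the multigraph is a forest and $X\subseteq X_{t-1}$ is a dependency. Each tree formed by $X$ has a leaf. That key occurs once in $X$, so it is revealed. Hence $X\subseteq X_t$.

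We show inductively that, with probability $1-o(1)$, all these multigraphs are forests and $|X_t|\le M/L_{t+1}^3$. For $t=0$, the size bound is $|X_0|\le2pM$, which follows from Chernoff's bound.

Condition on $X_{t-1}$, and suppose $e=|X_{t-1}|\le M/L_t^3\le R_t/L_t$. The choices of keys at level $t$ and the sampling of their pads are independent of $X_{t-1}$ and of each other. The expected number of cycles with $j$ edges, including parallel pairs, is at most $(e/R_t)^j$. Summing over $j\ge2$ gives $o(1)$.

Counting paths from the two ends of a given edge shows that its component has expected size at most
$$2\sum_{j\ge0}(e/R_t)^j\le4.$$
Each key is revealed with probability $p^{L_t}\le16^{-L_t}$. Therefore $\mathbb E|X_t|\le4M\cdot16^{-L_t}$. Since $L_{t+1}\le2^{L_t}$,
$$\Pr\big(|X_t|>M/L_{t+1}^3\big)\le4\cdot2^{-L_t}=o(1).$$

At the last level, $|X_r|\le M/N^3<1$. Every dependency is contained in $X_r$, and so is empty. □

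*Proof of Theorem 1.2(2).* Condition on the sampled roles, the keys chosen by all checks, and the lists of the sampled pads. These have the same law under YES and NO. Every unrevealed key has an unsampled pad, so the degree parities of the unrevealed keys are independent and uniform.

Under YES, the sampled bits are affine functions of these parities over $\mathbb F_2$. If there is no nonempty dependency, the linear parts are linearly independent. The sampled bits are then independent and uniform, exactly as under NO.

By Lemmas 5.1–5.3, a tester needs more than $pN/2=\Omega(N/(\log^{(r)}N)^3)$ queries. □

## 6 Lower bound for link graphs

Lemma 4.2 depends on a feature of search engines: a document that many runs reach also has many incident queries, among which those runs are spread. In a link graph, a popular vertex can instead point to a vertex of in-degree two. All its visitors can then find the other in-neighbor, while an observer of outgoing links finds it only by chance. We use that in-neighbor to hold a key of $\Theta(\log n)$ bits.

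In this section $\deg$ means in-degree. Put $\ell=\lfloor(\log n)/4\rfloor$ and $L=20\ell$. We identify residues modulo $2^\ell$ with vectors in $\mathbb F_2^\ell$ by binary expansion.

### 6.1 The keyed parity property

**Lemma 6.1.** *For large $\ell$ there are $a_0,\dots,a_{L-1}\in\mathbb F_2^\ell$ such that:*

1. *the $2^{\ell+1}$ words $(\langle s,a_i\rangle+y)_{i<L}$, for $s\in\mathbb F_2^\ell$ and $y\in\mathbb F_2$, have pairwise Hamming distance greater than $L/3$;*
2. *if each index is selected independently with probability $p\le1/100$, the selected vectors are linearly dependent with probability at most $2^{1-\ell/2}$.*

*Proof.* Choose the vectors independently and uniformly. By linearity and Hoeffding's inequality, the first condition fails with probability at most $2^{\ell+1}e^{-L/18}=o(1)$.

At $p=1/100$, the expected number of nonempty selected subsets with sum zero is at most $(1+p)^L2^{-\ell}\le2^{-\ell/2}$. By Markov's inequality, the second condition holds at this rate for at least half the choices of vectors. It then holds at smaller rates by monotonicity. □

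Fix such vectors for each large $n$. Divide vertices into four *classes* by in-degree: *tiny* if $\deg\le1$, *small* if $2\le\deg\le2L$, *medium* if $2L<\deg\le L^2$, and *large* otherwise.

A *check* is a vertex of in-degree zero and out-degree $4+b$, where $b\in\{0,1\}$ is its bit. It *passes* if all of the following hold.

1. Its out-neighbors include exactly one small vertex $B$, exactly two medium vertices $x,x'$, and exactly one large vertex $I$.
2. $B$ has a single out-neighbor $w$. The vertex $w$ has exactly one in-neighbor $\kappa$ other than $B$. The vertex $\kappa$ has exactly one out-neighbor $g$ other than $w$. The vertex $g$ has a single out-neighbor $c$.
3. With $s=\deg(c)\bmod2^\ell$ and $i=\deg(I)\bmod L$,
$$b\equiv\langle s,a_i\rangle+\deg(x)+\deg(x')\pmod2.$$

The property is that at most one check fails. It does not depend on vertex names or on the order of adjacency lists. For the finitely many excluded values of $n$, let every graph have the property.

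*Proof of Theorem 1.3(1).* If at least two checks fail, add a directed cycle through all failing checks. Their out-degrees remain at most 6, and they cease to be checks. No new check appears.

Every other vertex inspected by a passing check has positive in-degree or has out-degree two, so it is not a check. Passing checks are therefore unaffected, and the new graph has the property.

It follows that an $\varepsilon$-far graph has more than $6\varepsilon n$ failing checks, and at least two. Sample $O(1/\varepsilon)$ vertices, evaluate each with $O(1)$ queries, and reject on finding two distinct failing checks. □

### 6.2 The hard instances

Let $R$ be the largest even integer not exceeding $n/(20L)$. By the theorem of Erdős and Sachs [8], for every large even $R$ there is a 16-regular graph $\Gamma$ on $R$ vertices with girth at least $(\log R)/8$. Let its $M=8R$ edges be $\{x_j,x'_j\}$. We build a link graph from four kinds of parts.

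- **Variables.** Each vertex of $\Gamma$ becomes a *variable*. It has $L$ pad vertices, each of which independently points to it with probability $1/2$.
- **Key names.** For each $s\in\mathbb F_2^\ell$ there is an edge $g_s\to c_s$. Fewer than $2^\ell$ filler vertices point to $c_s$, so that $\deg(c_s)\equiv s\pmod{2^\ell}$.
- **Positions.** For each $i<L$ there is a vertex $I_i$. It receives $M$ edges from checks and fewer than $L$ from fillers, so that $\deg(I_i)\equiv i\pmod L$.
- **Blocks.** Each edge $j$ of $\Gamma$ has an independent uniform key $s_j\in\mathbb F_2^\ell$, a bit $y_j$, and edges
$$B_j\to w_j,\qquad\kappa_j\to w_j,\qquad\kappa_j\to g_{s_j}.$$
It also has $L$ checks. Check $(j,i)$ points to $B_j,x_j,x'_j,I_i$ and has bit $b_{ji}=\langle s_j,a_i\rangle+y_j$. If this bit is 1, the check also points to a private vertex reserved for it.

Each filler has one outgoing edge. The construction uses $2ML+RL+o(n)\le0.85n+o(n)$ vertices, and we add isolated vertices to reach $n$. Note that $ML\ge n/3$ for large $n$.

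The vertices $B_j$ have in-degree $L$ and are small. Variables have in-degree between $16L$ and $17L$ and are medium. Position vertices are large, and private vertices are tiny.

Under YES, set $y_j=\deg(x_j)+\deg(x'_j)\bmod2$, so that all checks pass. Under NO, choose the $y_j$ uniformly and independently of everything else. The hidden roles are the checks, the pads and the vertices $\kappa_j$. They have no incoming edges, and all other lists are fixed.

### 6.3 Analysis

**Lemma 6.2.** *A NO instance is $1/2000$-far with probability $1-o(1)$.*

*Proof.* Suppose that $E\le ML/100$ edge changes produce a graph with the property. Call an original check *intact* if its list is unchanged, it still has in-degree zero, and none of its out-neighbors has changed class.

For an out-neighbor $v$ of a check, a change of class requires at least $\deg(v)/2$ changes to edges entering $v$, where the degree is taken in the original graph. So at most $E+E+2E$ checks are not intact. All but one of the intact checks pass in the new graph.

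Reading parities, positions and keys from the new graph gives an assignment $z$ of bits to variables, a map $\pi$ from $\{0,\dots,L-1\}$ to itself, and keys $s'_j$, such that
$$b_{ji}=\langle s'_j,a_{\pi(i)}\rangle+z(x_j)+z(x'_j)\tag{4}$$
for all but $4E+1\le ML/24$ pairs $(j,i)$. If the path from $B_j$ is malformed, $s'_j$ can be chosen arbitrarily. At least $3M/4$ blocks therefore violate (4) in at most $L/6$ positions.

Now fix $z$ and $\pi$. Under NO, the word $(b_{ji})_i$ is uniform among the $2^{\ell+1}$ words of Lemma 6.1, independently for different $j$. Each of the $2^\ell$ choices of $s'_j$ gives a right-hand side within distance $L/6$ of at most one of these words. Thus block $j$ admits a suitable $s'_j$ with probability at most $1/2$.

By Hoeffding's inequality, at least $3M/4$ blocks do so with probability at most $e^{-M/8}=e^{-R}$. A union bound over the $2^RL^L$ choices of $z$ and $\pi$ gives $o(1)$. Finally, $ML/100\ge n/300>6n/2000$. □

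**Lemma 6.3.** *For $p=2^{-14}$, the $p$-samples under YES and NO have total variation distance $o(1)$.*

*Proof.* Call block $j$ *exposed* if $\kappa_j$ is sampled, or if the vectors $a_i$ of its sampled checks are linearly dependent. Blocks are exposed independently, each with probability at most $2p$ for large $n$.

The expected number of cycles of exposed edges in $\Gamma$ is at most
$$\sum_{t\ge(\log R)/8}R(32p)^t\le2R^{-1/8}=o(1).$$
The probability that some variable has all its pads sampled is at most $Rp^L=o(1)$.

Condition on a set of sampled roles for which neither event occurs, and on the lists of the sampled pads. The degree parities of the variables are independent and uniform. The exposed edges form a forest, so under YES their bits $y_j$ are independent and uniform, as they are under NO.

Given all the $y_j$, the observations in different blocks are independent and follow the same rule under both distributions. In an unexposed block, the key is unseen and the sampled vectors are linearly independent. Its sampled bits are therefore uniform whatever the value of $y_j$. The two conditional laws of the sample coincide. □

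*Proof of Theorem 1.3(2).* There are at least $n/3$ hidden roles. By Lemmas 5.1, 6.2 and 6.3, a tester needs more than $pn/6>10^{-5}n$ queries. □

## 7 Conclusions

For a search engine with a bounded result limit, any local test of constant cost can be carried out through the public interface on a vanishing fraction of the pool, at twice the distance parameter. In the worst case this fraction decreases only as the reciprocal of an iterated logarithm. For link graphs of unbounded in-degree, a constant fraction of the graph can be necessary.

Two questions remain open. Theorem 1.2 lets the result limit grow with the number of calls, and we have not determined the number of logarithms for one fixed limit. Theorem 1.3 uses exact in-degree queries, and does not settle the model in which the stronger tester receives only in-neighbors.

## A Extrapolation in the sampling rate

*Proof of Lemma 4.3.* Put $F(\theta)=\mathbb E\,\Phi_{\Delta,H}(G|_{S_\theta})$. This is a polynomial, and $F(1)=\Phi_{\Delta,H}(G)$.

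**A bound at complex rates.** Fix $G$ and all randomness of the surrogate. Its run is then a decision tree on the bits $\mathbf 1[u\in S]$, reading each bit at most once. A degree call can stop after finding $\Delta+1$ present queries, and every other call finds at most one new present query. So each path reads at most $T$ ones.

A leaf with $i$ ones and $j$ zeros has weight $\theta^i(1-\theta)^j$. For complex $\theta$ with $\rho=1-|1-\theta|>0$, we have $\rho\le|\theta|$. The leaf weights at the real rate $\rho$ sum to one. Averaging over the fixed randomness gives
$$|F(\theta)|\le(|\theta|/\rho)^T.$$

Write $\theta=1/(s+3/4)$. If $\operatorname{Re}s\ge0$, then $\operatorname{Re}\theta\ge\frac34|\theta|^2$. Hence $|1-\theta|^2\le1-|\theta|^2/2$ and $\rho\ge|\theta|^2/4$. The rational function $g(s)=\theta^TF(\theta)$ therefore satisfies
$$|g(s)|\le4^T\quad(\operatorname{Re}s\ge0),\qquad g(1/4)=F(1).$$

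**Interpolation.** Let $s_j=1/\theta_j-3/4\in[5/4,\,2/p]$, and define
$$B(s)=\prod_{j=0}^m\frac{s-s_j}{s+s_j},\qquad\psi(s)=\frac{g(s)}{2B(s)(s^2-1/16)}.$$
The function $\psi$ is $O(|s|^{-2})$ at infinity. Its only possible poles in the right half-plane are simple poles at $1/4$ and at the $s_j$. Since $|B|=1$ on the imaginary axis, the sum of the residues at these points has modulus at most
$$\frac1{2\pi}\int_{-\infty}^\infty\frac{4^T\,dy}{2(y^2+1/16)}=4^T.$$
Multiplying by $B(1/4)$ gives
$$\Big|F(1)-\sum_jc_jF(\theta_j)\Big|\le4^T|B(1/4)|,\qquad c_j=-\frac{B(1/4)\,\theta_j^T}{2B'(s_j)(s_j^2-1/16)}.$$
The inequality $(1-y)/(1+y)\le e^{-2y}$ yields $|B(1/4)|\le\exp\big(-\sum_j1/(2s_j)\big)\le e^{-pm/4}$.

**The weights.** We have $|s_j-s_i|/(s_j+s_i)\ge|j-i|/(4m)$, so
$$2s_j|B'(s_j)|\ge\frac{j!\,(m-j)!}{(4m)^m}\ge(8e)^{-m}.$$
Also $s_j/(s_j^2-1/16)\le1$. Thus $|c_j|\le22^m$, and $\sum_j|c_j|\le(m+1)22^m\le44^m$. □
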